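# Use One Variance Instead of Many Covariances: A Short Proof That Depth Correlates Mean-field Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Farquhar, Smith and Gal that three or more layers of independent weights can induce non-zero covariance between all entries of a network's local product matrix. When the outer layers have rank one, every entry is a fixed multiple of the same random scalar, so only one variance needs to be checked. The proof covers all widths and all non-constant piecewise-linear activations, including ReLU, which the original argument treats only empirically. The same scalar shows that full covariance is typical: for Gaussian weights with any fixed positive variances, and at almost any input, it holds for almost every choice of means.

## 1. Introduction

Mean-field variational inference makes the weights of a Bayesian neural network independent. Farquhar et al. (2020a) observed that this independence need not survive the composition of layers. Near a typical input, a piecewise-linear network acts through a single *product matrix*. Their Theorem 1 says that, with $L\ge3$ weight layers, all entries of this matrix can be correlated.

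Their argument derives a four-index recursion for the covariance in a linear network. It expands the recursion at depths two and three, follows one term to greater depths, and then inserts the activations. The last step is delicate, because the activation pattern depends on the weights and the recursion needs independent factors. Cancellation is excluded there by numerical example.

We avoid the recursion by arranging for all entries of the product matrix to be proportional to one random variable. After fixing notation in §2, we give this identity in §3, where it settles the linear case. In §4 we prove the whole theorem. In §5, which that proof does not need, we pass from one distribution to almost all of them.

This has three benefits. No covariance formula or induction on the covariance is needed. Linear, Leaky ReLU and ReLU networks are handled together. Finally, no step rests on an experiment.

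## 2. What Has to Be Proved?

Fix any widths $n_0,\dots,n_L\ge1$. Let the activation $\phi$ be continuous, non-constant, and affine on each of finitely many intervals partitioning $\mathbb R$, which we call *pieces*. A breakpoint belongs to the piece on its right, and $\phi'(z)$ is the slope of the piece containing $z$. The network is

$$
z^{(1)}=W^{(1)}x+\beta^{(1)},\qquad z^{(l)}=W^{(l)}\phi(z^{(l-1)})+\beta^{(l)},\qquad f_\theta(x)=z^{(L)}.
$$

We allow both networks with biases and networks in which all $\beta^{(l)}$ are omitted. A distribution over the parameters $\theta$ is *mean-field* if their coordinates are independent. We call $W^{(2)},\dots,W^{(L-1)}$ the *inner* layers.

At an input $x^*$, put $D^{(l)}=\operatorname{diag}\phi'(z^{(l)}(x^*))$. The product matrix $P=(p_{ab})$ is

$$
P=W^{(L)}NW^{(1)},\qquad N=D^{(L-1)}W^{(L-1)}\cdots D^{(2)}W^{(2)}D^{(1)}. \tag{1}
$$

There are two claims to prove. The first is that $P$ describes $f_\theta$ near $x^*$. The second is that, for $L\ge3$, some mean-field distribution makes all the covariances $\operatorname{Cov}(p_{ab},p_{cd})$ non-zero at once.

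The second claim is an existence statement, as Farquhar et al. (2020b, Propositions 1 and 3) make explicit. It cannot hold for every mean-field distribution: if $W^{(L)}$ has mean zero, different rows of $P$ are uncorrelated.

## 3. A Common Factor in Deep Linear Networks

### 3.1. A Two-by-two Illustration

Place a random matrix between two matrices of ones:

$$
\begin{pmatrix}1&1\\1&1\end{pmatrix}
\begin{pmatrix}w_{11}&w_{12}\\w_{21}&w_{22}\end{pmatrix}
\begin{pmatrix}1&1\\1&1\end{pmatrix}
=(w_{11}+w_{12}+w_{21}+w_{22})\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

The four entries are the same random variable, so every covariance equals its variance. This also explains the number three. One layer supplies the randomness, one copies it across the columns, and one copies it across the rows.

### 3.2. All Covariances From One Variance

Write $\mathbf 1$ for a vector of ones of the appropriate length, and let

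$$
S=\mathbf 1^\top N\mathbf 1 .
$$

If $W^{(L)}=\mathbf 1\mathbf 1^\top$ and $W^{(1)}=\mathbf 1v^\top$ for a fixed vector $v$, then (1) gives

$$
P=S\,\mathbf 1v^\top,\qquad\text{so}\qquad \operatorname{Cov}(p_{ab},p_{cd})=v_bv_d\operatorname{Var}(S). \tag{2}
$$

This identity holds for any activation and any dependence among the factors of $N$.

**Lemma 1.** *In a linear network with $L\ge3$, some mean-field distribution makes every covariance between entries of $P$ positive.*

**Proof.** Use (2) with $v=\mathbf 1$ and independent standard Gaussian inner weights. As $L\ge3$, the sum $S=\mathbf 1^\top W^{(L-1)}\cdots W^{(2)}\mathbf 1$ is a non-constant polynomial in these weights. Such a polynomial is continuous and is not constant on any non-empty open set, so $\operatorname{Var}(S)>0$. ∎

## 4. Carrying the Factor Through Non-linear Activations

We begin with the standard fact that $P$ is the local linear part of the network.

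**Lemma 2.** *For every $\theta$, and every $x^*$ outside a finite union of hyperplanes depending on $\theta$,*

$$
f_\theta(x)=f_\theta(x^*)+P(x-x^*)\qquad\text{for all $x$ near $x^*$}. \tag{3}
$$

**Proof.** There are finitely many ways to assign a piece to each hidden unit. For each assignment, replacing $\phi$ by the assigned affine maps makes every pre-activation an affine function of $x$. Discard the hyperplanes on which a non-constant one of these functions equals a breakpoint.

At a remaining $x^*$, take the assignment realized there and proceed through the layers in order. Each pre-activation agrees near $x^*$ with its affine function, which is either constant or not at a breakpoint. In both cases the unit stays in its piece near $x^*$, which gives the agreement for the next layer. Hence $f_\theta$ agrees near $x^*$ with an affine map whose linear part is (1). ∎

For a linear, ReLU or Leaky ReLU network without biases, all these affine maps are linear, and (3) reads $f_\theta(x)=Px$.

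**Theorem 1.** *For every realization of the weights, (3) holds at almost every input. Moreover, let $L\ge3$ and let $x^*$ be any input, non-zero if the network has no biases. Then there is a mean-field distribution, in which every parameter has positive variance, such that (3) holds at $x^*$ for all realizations and*

$$
\operatorname{Cov}(p_{ab},p_{cd})>0\qquad\text{for all }a,b,c,d.
$$

**Proof.** The first sentence is Lemma 2. For the rest, pick $t$ in the interior of a piece of slope $s\ne0$, with $t\neq0$ and $\phi(t)\ne0$. Define parameters $\theta^\circ$ as follows.

- Take $W^{(1)}=\mathbf 1v^\top$, where the entries of $v$ are non-zero and of one sign, so that $z^{(1)}(x^*)=t\mathbf 1$. With biases, use $v=\mathbf 1$ and solve for $\beta^{(1)}$. Without biases, rescale any positive vector that is not orthogonal to $x^*$.
- Let every row of every inner layer sum to $t/\phi(t)$.
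- Take $W^{(L)}=\mathbf 1\mathbf 1^\top$, and set all remaining biases to zero.

Every hidden pre-activation at $x^*$ now equals $t$. By continuity, they all stay in the interior of the same piece for $\theta$ in an open ball $U$ around $\theta^\circ$. On $U$, therefore, (3) holds, $D^{(l)}=sI$, and

$$
S=s^{L-1}\,\mathbf 1^\top W^{(L-1)}\cdots W^{(2)}\mathbf 1, \tag{4}
$$

which is a non-constant polynomial in the inner weights.

Add independent uniform noise to the inner weights of $\theta^\circ$, small enough that the support lies in $U$. Then $\operatorname{Var}(S)>0$ by (4), so every covariance is positive by (2).

Finally, add independent uniform noise on $[-\delta,\delta]$ to the other parameters. Since $P$ is a polynomial on $U$, the finitely many covariances are continuous at $\delta=0$. They remain positive for small $\delta>0$. ∎

## 5. How Typical Is Full Covariance?

Farquhar et al. (2020a) also suggest that covariances vanish only for exceptional distributions. The scalar $S$ makes this precise. It also covers the Gaussian distributions used in practice, whose activation patterns vary between samples.

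**Theorem 2.** *Let $L\ge3$ and $\theta=\mu+\varepsilon$, where $\varepsilon$ has a fixed distribution with independent centred coordinates of finite positive variance. Assume one of the following:*

*(a) the network is linear;*

*(b) each coordinate of $\varepsilon$ has an everywhere positive density, and either the network has biases or $x^*$ has no zero coordinate.*

*Then, for Lebesgue-almost every $\mu$, all covariances between entries of $P$ are non-zero.*

The idea is to add $\lambda$ times the rank-one matrices of §3.2 to the means of the outer layers, without changing $N$. Each covariance becomes a polynomial in $\lambda$. Its leading coefficient is given by (2), so it has finitely many zeros. Appendix A contains the complete proof.

The exceptional means are not just those with a zero entry. Consider three $2\times2$ linear layers with unit variances in the middle layer. Conditioning on that layer shows that $\operatorname{Cov}(p_{11},p_{22})$ is the inner product of the two rows of $\mathbb EW^{(3)}$ times that of the two columns of $\mathbb EW^{(1)}$. It vanishes when the rows are $(1,1)$ and $(1,-1)$.

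## 6. Prior Work

The theorem and the use of the local product matrix to study mean-field posteriors are due to Farquhar et al. (2020a). The conference version (Farquhar et al., 2020b) also derives the linear case from explicit covariance formulas. It restricts its non-linear statement to activations that are non-zero everywhere and leaves ReLU unproved. See also Farquhar (2022).

The closest precedent for our argument is Proposition 2 of Farquhar et al. (2020b). It places a Gaussian layer between two deterministic layers to obtain a matrix-variate Gaussian in a linear network. We borrow that arrangement, and Lemma 1 at $L=3$ is an instance of it. Our addition is to take the outer layers of rank one, so that the law of the middle factor is no longer needed, and to use this for non-linear networks and generic means.

Lemma 2 is the usual decomposition by activation patterns, for which Farquhar et al. credit Shamir et al. (2019). Keeping units near a point of non-zero slope so that they act linearly is a familiar device in approximation theory (e.g., Kidger & Lyons, 2020).

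Among related calculations, Hanin & Nica (2020) compute moments of ReLU Jacobians with symmetric weights by summing over paths. Toure & Stephens (2026) give the covariance of a product of two mean-field factors. Our proofs do not invoke any of these results.

## 7. Consequences and Discussion

Full covariance needs only one random quantity that reaches every row and column of the product matrix. In a linear network this takes three layers. With two, entries that share neither a row nor a column depend on disjoint sets of weights and are independent.

An activation can itself supply the shared quantity. For $L=2$ we have $S=\sum_i\phi'(z^{(1)}_i)$. If $\phi$ has two different slopes and the weights and biases are non-degenerate Gaussians, this is a sum of independent non-constant variables. The argument of Appendix A.2 then gives the conclusion of Theorem 2 already at depth two.

Like the original theorem, these results concern only whether covariances vanish. They do not show that an arbitrary covariance matrix can be matched, and they do not bound the size of the correlations in a trained posterior.

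## A. Proof of Theorem 2

The slopes of $\phi$ are bounded, so $\|N\|\le C\prod_{l=2}^{L-1}\|W^{(l)}\|$ for a constant $C$. The layers are independent and have finite second moments. Hence $N$, $W^{(L)}N$, $NW^{(1)}$ and $P$ are square-integrable, and all covariances below exist.

### A.1. The Common Factor Has Positive Variance for Every Mean

In case (a), let $G=\prod_{l=2}^{L-1}\big(w^{(l)}_{11}-\mathbb Ew^{(l)}_{11}\big)$, which has mean zero. Each monomial of $S$ contains one weight from each inner layer. Every monomial other than $\prod_l w^{(l)}_{11}$ omits some $w^{(l)}_{11}$, and so is uncorrelated with $G$. Thus

$$
\operatorname{Cov}(S,G)=\prod_{l=2}^{L-1}\operatorname{Var}\big(w^{(l)}_{11}\big)>0,
$$

which forces $\operatorname{Var}(S)>0$.

In case (b), $\theta$ has positive density on the ball $U$ from the proof of Theorem 1. There $S$ is the non-constant polynomial (4), so again $\operatorname{Var}(S)>0$.

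### A.2. Moving the Means Along a Line

Choose a vector $u$ with no zero entry as follows.

- In case (a), or if there are biases, take $u=\mathbf 1$.
- Otherwise, if $n_0\ge2$, take $u_b=1/x^*_b$ for $b<n_0$ and $u_{n_0}=-(n_0-1)/x^*_{n_0}$. Then $u^\top x^*=0$.

The one remaining case is treated below.

Let $\Delta$ be the direction in parameter space that adds $\mathbf 1\mathbf 1^\top$ to $W^{(L)}$, adds $\mathbf 1u^\top$ to $W^{(1)}$, and, if there are biases, subtracts $(u^\top x^*)\mathbf 1$ from $\beta^{(1)}$. Moving along $\Delta$ leaves $N$ unchanged. In case (a) this is because $N$ involves only the inner layers. In case (b) no hidden pre-activation at $x^*$ changes either. Therefore

$$
\begin{aligned}
P(\theta+\lambda\Delta)&=(W^{(L)}+\lambda\mathbf 1\mathbf 1^\top)\,N\,(W^{(1)}+\lambda\mathbf 1u^\top)\\
&=\lambda^2S\,\mathbf 1u^\top+\lambda\big(\mathbf 1\mathbf 1^\top NW^{(1)}+W^{(L)}N\mathbf 1u^\top\big)+P(\theta).
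\end{aligned}
$$

At the mean $\mu+\lambda\Delta$, the covariance of $p_{ab}$ and $p_{cd}$ is thus a quartic in $\lambda$. Its leading coefficient is $u_bu_d\operatorname{Var}(S)\ne0$.

The remaining case is (b) with no biases and $n_0=1$. Here let $\Delta$ add $\mathbf 1\mathbf 1^\top$ to $W^{(L)}$ and change nothing else. Then $P(\theta+\lambda\Delta)=\lambda T\mathbf 1+P(\theta)$, where $T=\mathbf 1^\top NW^{(1)}$. On $U$, the scalar $T$ is the non-constant polynomial $s^{L-1}\mathbf 1^\top W^{(L-1)}\cdots W^{(1)}$. Each covariance is therefore a quadratic in $\lambda$ with leading coefficient $\operatorname{Var}(T)>0$.

In every case, the means at which a given covariance vanishes form a Borel set that meets each line parallel to $\Delta$ in at most four points. By Fubini's theorem this set has measure zero. Taking the union over the finitely many choices of $a,b,c,d$ completes the proof. ∎
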